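# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN HAMILTON'S DISCRIMINATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let a test observation at level $x\in\mathbb R$ have distribution $F(\cdot\mid x)$, mean $M(x)$ and variance $\sigma^2(x)$. Let the control observations $Z_1,Z_2,\dots$ be independent and identically distributed, with mean $\alpha$ and finite variance $\gamma^2$. Assume that $[M(x)-\alpha](x-\theta)>0$ for all $x\ne\theta$. The problem is to estimate $\theta$ when neither $M$ nor $\alpha$ is known.

Hamilton [4] modified the procedure of Robbins and Monro [8] by using the average of all available controls in place of $\alpha$. With harmonic gains, his Process II is

$$X_{n+1}=X_n-K_0n^{-1}(Y_n-\bar Z_n),\qquad \bar Z_n=b_n^{-1}\sum_{j=1}^{b_n}Z_j, \tag{1.1}$$

where $Y_n$ is a test observation at level $X_n$ and $b_n\sim K_5n^\lambda$. His main result ([4], Theorem 3.2) is that $X_n$ is asymptotically normal, under regularity conditions recalled below, in each of the cases $\lambda<1$, $\lambda=1$ and $\lambda>1$.

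The proof in [4] follows Sacks [10]. It obtains consistency from Venter's [11] extension of Dvoretzky's theorem [2], and then estimates moments of $X_n$ by recursion lemmas of Venter and Burkholder [1]. It also uses Sacks's product estimates, a five-term decomposition of a variance, and two central limit theorems. We know of no later proof. The general scalar theorems in Fabian [3], Renlund [7] and Zhang ([12], Theorem 2.3) do not apply directly to (1.1) when $\lambda\le1$. They require the predictable part of the noise to be negligible, whereas here it contributes to the limit.

The purpose of this paper is to give a short proof that covers the three cases at once and uses none of these results. We compare $X_n$ with an explicit weighted sum $L_n$ of the errors. The error in this comparison is driven by $L_n$, whose second moment is easy to bound, so no moment of $X_n$ has to be estimated. One inequality, read twice, then gives both consistency and the linearization. A telescoping of characteristic functions gives the normal limit. The argument also dispenses with two hypotheses of [4]: a second-order expansion of $M$ when $\lambda\le1$, and identically distributed test errors when $\lambda=1$.

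The ingredients have a history. Separating a linear part from a remainder is Sacks's method, and representations by weighted sums were developed by Kersting [6] and, for dependent noise, by Ruppert [9]. The closest argument is Fabian's [3], as presented by Renlund [7], whose equation (2.16) is the analogue of (3.4) below. There the random slope is assumed to converge almost surely, and the recursion is treated by Egorov's theorem and Chung's lemma. Here it is summed directly, and the convergence of the slope is a conclusion. The telescoping is a form of Lindeberg's classical replacement argument.

Section 2 lists the conditions and Section 3 proves the theorem. Section 4, which is not needed for that proof, weakens the global lower bound on $|M-\alpha|$.

## 2. Preliminaries

In (1.1), $X_1$ and $K_0>0$ are constants, and $\{b_n\}$ is a non-decreasing sequence of positive integers. Each test observation is drawn afresh, with randomness independent of the controls. Formally, if

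$$\mathscr F_n=\sigma(Z_1,Z_2,\dots;\ Y_1,\dots,Y_{n-1}),$$

then the conditional distribution of $Y_n$ given $\mathscr F_n$ is $F(\cdot\mid X_n)$. Note that $\mathscr F_1$ already contains all the controls. We write $Y(x)$ for a variable with distribution $F(\cdot\mid x)$, put $\xi_x=Y(x)-M(x)$, and denote the $L^2$ norm by $\|\cdot\|$. The conditions keep the labels they have in [4].

*Conditions on the test errors.*

**F 1.** $\sigma^2(x)\le\sigma^2<\infty$ for all $x$.

**F 2.** $\sigma^2(x)\to\sigma^2(\theta)$ as $x\to\theta$.

**F 3.** $\lim_{r\to\infty}\lim_{\zeta\downarrow0}\sup_{|x-\theta|<\zeta}E[\xi_x^2;\,|\xi_x|>r]=0$.

*Conditions on the Borel function $M$.*

**M 1.** $|M(x)-\alpha|\le K_1+K_2|x-\theta|$ for all $x$, with constants $K_1,K_2$.

**M 2.** $|M(x)-\alpha|$ is bounded away from zero on $\delta<|x-\theta|<\delta^{-1}$, for each $\delta\in(0,1)$.

**M 3.** $M(\theta)=\alpha$, and $M$ has a derivative $\beta>0$ at $\theta$.

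**M 4.** $K_3|x-\theta|\le|M(x)-\alpha|\le K_4|x-\theta|$ for all $x$, with constants $K_3,K_4>0$.

*Condition on the number of controls.*

**B 2.** $b_n\sim K_5n^\lambda$, with $K_5>0$ and $\lambda>0$.

Our M 3 is the weaker form ($s=1$) of the condition in [4]. Under B 2 put

$$\rho=\tfrac12\min(1,\lambda),\qquad \tau=\lim_{n\to\infty} n^{2\rho-1},\qquad \kappa=\lim_{n\to\infty} n^{2\rho}/b_n .$$

Thus $(\tau,\kappa)$ is $(0,K_5^{-1})$, $(1,K_5^{-1})$ or $(1,0)$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$.

All the sums below are handled by the following form of Cesàro's theorem.

**LEMMA 2.1.** *Let $q>0$. The averages $n^{-q}\sum_{k=1}^nk^{q-1}u_k$ are bounded if $\{u_k\}$ is bounded, and they tend to $u/q$ if $u_k\to u$.*

PROOF. Comparison with an integral gives $n^{-q}\sum_{k=1}^nk^{q-1}\to1/q$. The weights are positive, and any fixed number of terms contributes $o(1)$. ∎

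## 3. Asymptotic normality of Process II

**THEOREM 3.1.** *Assume* F 1–F 3, M 3, M 4 *and* B 2, *and let $K_0K_3>\rho$. Then $n^\rho(X_n-\theta)$ converges in distribution to $N(0,V)$, where*

$$V=\frac{K_0^2}{2K_0\beta-2\rho}\left[\tau\sigma^2(\theta)+\frac{2\kappa\gamma^2}{K_0\beta}\right].$$

*Explicitly:*

(i) *if $\lambda<1$, then $\rho=\lambda/2$ and $V=2K_0\gamma^2/[K_5\beta(2K_0\beta-\lambda)]$;*

(ii) *if $\lambda=1$, then $\rho=\frac12$ and $V=K_0^2[\sigma^2(\theta)+2\gamma^2/(K_5K_0\beta)]/(2K_0\beta-1)$;*

(iii) *if $\lambda>1$, then $\rho=\frac12$ and $V=K_0^2\sigma^2(\theta)/(2K_0\beta-1)$.*

*Comment.* This contains all three parts of Theorem 3.2 of [4]. That theorem assumes $K_0K_3>\frac12$, and $\frac12\ge\rho$. In part (ii) it assumes that the distribution of $\xi_x$ does not depend on $x$ and has finite variance, which implies F 1–F 3.

PROOF. Translate so that $\theta=\alpha=0$. Put $a=K_0\beta$. Since $K_3\le\beta\le K_4$, we have $a>\rho$. Define

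$$\varepsilon_n=Y_n-M(X_n),\qquad e_n=\bar Z_n-\varepsilon_n,\qquad A_n=K_0M(X_n)/X_n,$$

with $A_n=a$ when $X_n=0$. Then $K_0K_3\le A_n\le K_0K_4$, and (1.1) reads

$$X_{n+1}=(1-A_n/n)X_n+K_0e_n/n. \tag{3.1}$$

The comparison sequence is

$$L_1=0,\qquad L_{n+1}=K_0n^{-a}\sum_{k=1}^nk^{a-1}e_k. \tag{3.2}$$

It satisfies

$$L_{n+1}=(1-\tilde a_n/n)L_n+K_0e_n/n,\qquad \tilde a_n=n[1-(1-1/n)^a]\to a. \tag{3.3}$$

Let $D_n=X_n-L_n$ and $\eta_n=\tilde a_n-A_n$. The $\eta_n$ are bounded by a constant. Subtracting (3.3) from (3.1) cancels the noise:

$$D_{n+1}=(1-A_n/n)D_n+\eta_nL_n/n. \tag{3.4}$$

Finally, collect the coefficients of the individual errors in (3.2):

$$n^\rho L_{n+1}=\sum_{j=1}^{b_n}v_jZ_j-\sum_{k=1}^nw_k\varepsilon_k,\qquad w_k=K_0n^{\rho-a}k^{a-1},\qquad v_j=\sum_{k\le n:\ b_k\ge j}\frac{w_k}{b_k}. \tag{3.5}$$

The dependence of $w_k$ and $v_j$ on $n$ is suppressed. Write $p=2a-2\rho>0$. We prove three lemmas.

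**LEMMA 3.1.** *As $n\to\infty$,*

$$\max_k w_k\to0,\qquad \max_j v_j\to0,\qquad \sum_k w_k^2\to\frac{K_0^2\tau}{p},\qquad \sum_j v_j^2\to\frac{2K_0^2\kappa}{ap}.$$

*Moreover, $\|L_n\|=O(n^{-\rho})$.*

**LEMMA 3.2.** *$X_n\to0$ and $n^\rho D_{n+1}\to0$ in probability.*

**LEMMA 3.3.** *$n^\rho L_{n+1}$ converges in distribution to $N(0,V)$.*

PROOF OF LEMMA 3.1. First, $\max_k w_k\le K_0\max(n^{\rho-a},n^{\rho-1})\to0$. Next, by Lemma 2.1,

$$\max_j v_j=v_1=K_0n^{-(a-\rho)}\sum_{k=1}^nk^{a-\rho-1}\,\frac{k^\rho}{b_k}\to0,\qquad 
\sum_k w_k^2=K_0^2n^{-p}\sum_{k=1}^nk^{p-1}k^{2\rho-1}\to\frac{K_0^2\tau}{p}.$$

Exactly $\min(b_k,b_l)$ indices $j$ satisfy both $j\le b_k$ and $j\le b_l$. Hence

$$\sum_j v_j^2=\sum_{k,l\le n}\frac{w_kw_l}{b_{\max(k,l)}}
=K_0^2n^{-p}\sum_{l=1}^nl^{p-1}\,\frac{l^{2\rho}}{b_l}\left(2l^{-a}\sum_{k=1}^lk^{a-1}-\frac1l\right).$$

Lemma 2.1 shows that the bracket tends to $2/a$, and then that the whole expression tends to $2K_0^2\kappa/(ap)$.

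Since $E(\varepsilon_k\mid\mathscr F_k)=0$, the terms of (3.5) are orthogonal. By F 1,

$$n^{2\rho}\|L_{n+1}\|^2\le\gamma^2\sum_j v_j^2+\sigma^2\sum_k w_k^2=O(1).\qquad∎$$

PROOF OF LEMMA 3.2. Take $c=K_0K_3>\rho$ and an integer $N\ge K_0K_4$. For $n\ge N$,

$$0\le1-A_n/n\le1-c/n\le(1+1/n)^{-c},$$

the last step by convexity. So (3.4) gives

$$(n+1)^c|D_{n+1}|\le n^c|D_n|+2^cn^{c-1}|\eta_nL_n|.$$

Summing from $N$ to $n$, we obtain

$$|D_{n+1}|\le N^c|D_N|\,n^{-c}+2^cS_n,\qquad S_n=n^{-c}\sum_{k=1}^nk^{c-1}|\eta_kL_k|. \tag{3.6}$$

The first term on the right is $o(n^{-\rho})$ at every sample point. For the second, the Cauchy–Schwarz inequality and Lemma 3.1 give a constant $K$ such that

$$n^\rho ES_n\le Kn^{-(c-\rho)}\sum_{k=1}^nk^{c-\rho-1}\|\eta_k\|. \tag{3.7}$$

Because $\|\eta_k\|$ is bounded, so is the right side of (3.7). Hence $D_n\to0$ in probability, and therefore $X_n=D_n+L_n\to0$ in probability.

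It follows from M 3 that $A_n\to a$ in probability, so $\|\eta_n\|\to0$ by bounded convergence. The right side of (3.7) therefore tends to zero, and (3.6) gives $n^\rho D_{n+1}\to0$ in probability. ∎

PROOF OF LEMMA 3.3. Put $\sigma_0^2=\sigma^2(0)$ and, for $u\ne0$,

$$\Delta(x,u)=u^{-2}\left|Ee^{-iu\xi_x}-e^{-\sigma_0^2u^2/2}\right|.$$

Both terms inside the modulus are within $\sigma^2u^2/2$ of $1$, so $\Delta\le\sigma^2$. The Taylor bound $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)$ gives, for every $r>0$,

$$\Delta(x,u)\le|u|r^3+E[\xi_x^2;\,|\xi_x|>r]+|\sigma^2(x)-\sigma_0^2|+\sigma_0^4u^2.$$

By F 2 and F 3, $\Delta(x,u)\to0$ as $(x,u)\to(0,0)$. Since $X_k\to0$ in probability,

$$E\Delta(X_k,u)\to0\qquad\text{as }k\to\infty\text{ and }u\to0\text{ jointly}. \tag{3.8}$$

Fix $t\ne0$. For each $n$ and $0\le k\le n$, let

$$\psi_k=E\exp\Big\{it\Big(\sum_{j=1}^{b_n}v_jZ_j-\sum_{l=1}^kw_l\varepsilon_l\Big)\Big\}.$$

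Thus $\psi_n$ is the characteristic function of $n^\rho L_{n+1}$ at $t$. In $\psi_k$, every term of the exponent except the one containing $\varepsilon_k$ is $\mathscr F_k$-measurable. Conditioning on $\mathscr F_k$ gives

$$\left|\psi_k-e^{-\sigma_0^2t^2w_k^2/2}\,\psi_{k-1}\right|\le t^2w_k^2\,E\Delta(X_k,tw_k).$$

The exponential factors are at most $1$, so iteration yields

$$\left|\psi_n-\psi_0\,e^{-\sigma_0^2t^2\sum_k w_k^2/2}\right|\le t^2\sum_{k=1}^nw_k^2\,E\Delta(X_k,tw_k). \tag{3.9}$$

Let $\zeta>0$. By (3.8) and $\max_kw_k\to0$, there is a $k_0$ such that, for large $n$, the sum on the right is at most $k_0\sigma^2\max_kw_k^2+\zeta\sum_kw_k^2$. By Lemma 3.1, the right side of (3.9) therefore tends to zero.

Finally, $Ee^{iuZ_1}=\exp\{-\gamma^2u^2/2+o(u^2)\}$ as $u\to0$. Since $\max_jv_j\to0$ and $\sum_jv_j^2$ is bounded, independence of the controls gives

$$\psi_0=\exp\Big\{-\tfrac12\gamma^2t^2\sum_jv_j^2+o(1)\Big\}.$$

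Lemma 3.1 now shows that $\psi_n\to e^{-Vt^2/2}$, and Lévy's continuity theorem applies. ∎

PROOF OF THEOREM 3.1. We have $n^\rho X_{n+1}=n^\rho L_{n+1}+n^\rho D_{n+1}$ and $(n+1)^\rho\sim n^\rho$. The result follows from Lemmas 3.2 and 3.3 and Slutsky's theorem. ∎

*Comment.* Minkowski's inequality applied to (3.6), with Lemmas 2.1 and 3.1, gives $\|D_n\|=O(n^{-\rho})$. So under the hypotheses of Theorem 3.1, $E(X_n-\theta)^2=O(n^{-\min(1,\lambda)})$. For $\lambda\le1$, the bound noted in [4] is $O(n^{-\lambda(1-\zeta)})$ for each $\zeta>0$.

## 4. Weakening the lower bound in M 4

Corollary 3.2 of [4] allows $K_3=0$ when $K_0\beta>\frac12$. It is stated without a detailed proof, by reference to an argument of Hodges and Lehmann [5]. Inequality (3.6) gives a result of this kind directly, provided that M 2 is assumed.

**THEOREM 4.1.** *Assume* F 1–F 3, M 1–M 3 *and* B 2, *and let $K_0\beta>\rho$. Then $X_n\to\theta$ almost surely, and the conclusion of Theorem* 3.1 *holds.*

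PROOF. Keep the notation of Section 3. The ratio $M(x)/x$, defined as $\beta$ at $0$, is positive by the standing sign assumption. It is bounded by M 1 and M 3, and it is bounded away from zero on bounded intervals by M 2 and M 3. In particular, $A_n$ and $\eta_n$ are still bounded by constants.

Lemma 3.1 needed only $a>\rho$, and Lemma 3.3 needed in addition only that $X_n\to0$ in probability. So it remains to prove that $X_n\to0$ almost surely and $n^\rho D_{n+1}\to0$ in probability. We use the fact that (3.6) is a pathwise inequality. It holds for any $c\ge0$ and any $N$ such that $c\le A_n\le n$ for all $n\ge N$.

By (3.3), $\|L_{n+1}-L_n\|=O(n^{-1})$. Together with Lemma 3.1, this shows that $E|L_{n+1}^2-L_n^2|$ and $E|L_n|/n$ are both $O(n^{-1-\rho})$, and hence summable. So $L_n^2$ converges almost surely, necessarily to $0$, and $\sum|L_n|/n<\infty$ almost surely.

Fix a sample point with these two properties. With $c=0$, (3.6) shows that $\{D_n\}$ is bounded, and hence so is $\{X_n\}$. Therefore $\inf_nA_n>0$. With $c=\inf_nA_n$, (3.6) and Lemma 2.1 show that $D_n\to0$, and hence $X_n\to0$.

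Consequently $A_n\to a$ almost surely and $\|\eta_n\|\to0$. Now choose a constant $c\in(\rho,a)$. Then (3.6) holds with an almost surely finite random $N$, so its first term is $o(n^{-\rho})$ almost surely. By (3.7), $n^\rho ES_n\to0$. Hence $n^\rho D_{n+1}\to0$ in probability. ∎

*Comment.* Condition M 2 cannot simply be omitted, so Corollary 3.2 of [4] should be read as retaining it. Take $\theta=\alpha=0$ and no noise, with $M(x)=x$ for $x\le1$ and $M(x)=x-1$ for $x>1$. Let $K_0=\frac34$ and $X_1=2$. All the other hypotheses hold, but $X_{n+1}-1=(1-\frac{3}{4n})(X_n-1)>0$, so $X_n\to1$.
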